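\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\M}{\mathsf M}
\newcommand{\R}{\mathsf R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\pick}{pick}

\title{Reusing a Quantum Hypothesis on Random Queries:\\
From Predictive to Quasi-Predictive Learning of Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
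\maketitle

\begin{abstract}
A quantum learner may end its training with a quantum state, which it has to measure in order to answer a testing query.
Gavinsky showed that for relational concepts, answering many queries can take exponentially more training data than answering one.

We prove that for functional concepts and random queries there is no such gap, either in data or in time.
Suppose that a circuit of size $G$, given an $m$-qubit state, labels a random query correctly with probability $p$.
From \emph{one copy} of the state and $O(m/\gamma^2)$ classical examples, our algorithm answers an \emph{unlimited} sequence of independent random queries, each correctly with probability at least $p-\gamma$.
The $t$-th answer takes time $\poly(G,1/\gamma,\log t)$.
The state, the distribution and the set of labels are arbitrary.
Any other queries may be inserted into the sequence, provided that they are fixed in advance.
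Earlier general methods for reusing a state spend time polynomial in $t$ on the $t$-th use.

With the same guarantee for random queries, we obtain an efficient algorithm that learns to predict efficient two-outcome measurements of \emph{any} state from polynomially many copies, and a reduction from quasi-predictive to predictive learning for relations with at most $L$ valid labels per query.
The reduction has overhead polynomial in $L$.
We show that this overhead, as well as the linear number of classical examples, cannot be avoided.
\end{abstract}

\section{Introduction}

This paper shows that a quantum learner who can efficiently predict a function at one random point can go on predicting it efficiently at any number of random points.

Fix a finite domain $X$, a set of labels $Y$ and a distribution on $X$, and put $n=\lceil\log|X|\rceil$.
During the \emph{learning phase} a teacher gives the learner information about an unknown concept, for instance the quantum examples of Bshouty and Jackson~\cite{BJ95}.
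During the \emph{testing phase} the teacher is gone, and the learner has to label queries $x\in X$.
A concept is \emph{functional} if each query has one valid label, and \emph{relational} if it may have several.

Gavinsky~\cite{G08} distinguished three modes of testing.
A \emph{predictive} learner faces one query.
A \emph{quasi-predictive} learner faces a sequence of queries whose length it does not know.
A \emph{standard} learner must write down a classical hypothesis that can be evaluated efficiently.
Classical memory can be copied, so classically the modes coincide.
Quantum memory can be damaged by the very first answer.

For functions, one case is easy.
If the learner is right with probability $2/3$ on \emph{every} query, a majority vote over several copies of its memory has an almost certain outcome, and so it hardly disturbs them~\cite{A04}.
In PAC learning, however, the learner only has to be right on a \emph{random} query.
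Some queries may then give a close vote, and each of these disturbs the memory.
Moving the threshold of the vote at random makes them polynomially rare, which protects the memory for only a polynomial number of queries, fixed at the time of training.
We ask whether such a memory must eventually be used up.

\subsection{Previous work}

Gavinsky~\cite{G08} gave a relational class that has an efficient predictive learner but requires exponentially much information in the quasi-predictive mode.
Data that is used up in this way was later studied by Gilboa, Jain and McClean~\cite{GJM24}.
For functions, Gavinsky ruled out such a gap by converting the quantum memory into a short classical string with the method of Aaronson~\cite{A04}.
He pointed out that the conversion is inefficient, and asked what happens when efficiency is required.
An efficient conversion cannot be expected in general: Bostanci, Huang and Vaikuntanathan~\cite{BHV26} separate quantum from classical advice relative to a classical oracle.

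Efficiency is also the obstacle in Aaronson's theorem that every state can be PAC-learned from few measurements~\cite{A07}, where the hypothesis is found by optimizing over matrices of exponential size.
Shadow tomography~\cite{A18} concerns a list of measurements.
Its recent polynomial-time version~\cite{OM26} is given the list in advance and runs in time polynomial in its length.

The closest results come from cryptography.
Chiesa, Ma, Spooner and Zhandry~\cite{CMSZ21} showed how to \emph{repair} a state after a measurement with few outcomes, so that its success probability in an efficient game drops by at most $\eta$, in time polynomial in $1/\eta$.
Bitansky, Brakerski and Kalai~\cite{BBK22} used this to turn a one-shot solver into a persistent one.
The losses add up, so the $t$-th use takes time polynomial in $t$.
These results also assume that the game can be sampled and checked efficiently, which a learner cannot do.

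Our tools come from quantum Gibbs sampling with exact detailed balance~\cite{CKG23,DLL25,GCDK24}.
Chen and Gily\'en~\cite{CG26} use it to measure many observables on the Gibbs state of a known Hamiltonian while preserving that state; see also~\cite{JLL26,CJLY26}.
The state that we have to protect is arbitrary, and we never prepare a Gibbs state or assume that anything mixes.
The view of a training loss as a Hamiltonian appears in the learning scheme of Ye et al.~\cite{Y25}, who propose to restore their trained state by further training.
A question similar in spirit, with privacy in place of disturbance, is studied in~\cite{NNSY23}.

\subsection{Our results}

\begin{definition}\label{d:hyp}
An \emph{$m$-qubit hypothesis of size $G$} consists of an $m$-qubit state $\rho$ and a quantum circuit $C$ with at most $G$ gates and qubits.
Given the state and a classical query $x$, the circuit outputs $z\in Y$ with probability $\tr(E_{x,z}\rho)$, where $\{E_{x,z}\}_{z\in Y}$ is the measurement that it implements.
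The \emph{accuracy} of the hypothesis under a distribution $D$ on $X\times Y$ is $\E_{(x,y)\sim D}\tr(E_{x,y}\rho)$.
\end{definition}

\begin{definition}\label{d:reuse}
A \emph{reusable predictor} receives its training data and then answers queries $x_1,x_2,\dots$ one at a time.
A \emph{fresh query} is the following experiment: we fix any $t\ge1$ and any $x_1,\dots,x_{t-1}$, draw $(x_t,y)\sim D$ independently of everything else, and look at the $t$-th answer.
The predictor has \emph{accuracy $a$} if in every such experiment that answer equals $y$ with probability at least $a$.
The probability is over the training data, the pair $(x_t,y)$ and all measurements.
\end{definition}

By averaging, the guarantee applies to every position in a sequence of independent random queries.
It does not cover queries chosen in response to earlier answers.
For relational concepts we ask that the answer be valid for $x_t$.
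We call a quasi-predictive learner \emph{efficient} if its learning phase takes time $\poly(n)$ and its $t$-th answer takes time $\poly(n,\log t)$.
Thus each answer stays cheap after exponentially many queries, as it would with a classical hypothesis.

\begin{theorem}\label{t:intro}
Let $(\rho,C)$ be an $m$-qubit hypothesis of size $G$ and accuracy $p$ under $D$, and let $0<\gamma<1$.
Given $C$, one copy of $\rho$ and $O(m/\gamma^2)$ classical examples from $D$, one can run a reusable predictor of accuracy $p-\gamma$.
Its $t$-th answer takes time $\poly(G,1/\gamma,\log t)$.
Between queries it stores only $m$ qubits, the examples and the counter $t$.
\end{theorem}

The set $Y$ may be exponentially large, the labels may be noisy, and $p$ need not exceed $1/2$.
The predictor never learns whether its answers were right.
The next theorem collects the consequences (Section~\ref{s:learn}).

\begin{theorem}\label{t:cons}
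The following hold, with accuracy on fresh queries understood as in Definition~\ref{d:reuse}, and with any inverse-polynomial $\gamma$.
\begin{itemize}
\item A functional class with an efficient predictive learner of accuracy $p$ has an efficient quasi-predictive learner of accuracy $p-\gamma$, provided that random classical examples are available.
The same is true of relational classes with polynomially many valid labels per query.
\item Given $O(m/\gamma^6)$ copies of any $m$-qubit state, and samples from any distribution on efficient two-outcome measurements, an efficient reusable predictor estimates the acceptance probability of a fresh measurement with expected error at most $\gamma$.
\item Given one hypothesis of accuracy $p$ for a function under the uniform distribution on $\{0,1\}^n$, and $O(m/\gamma^2)$ classical examples, one can efficiently emit an unlimited sequence of quantum examples of that function, each of which individually has squared fidelity at least $p^2-\gamma$.
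\end{itemize}
\end{theorem}

Two restrictions in these results are necessary (Section~\ref{s:opt}).

\begin{theorem}\label{t:neg}
Even with unlimited computation, Theorem~\ref{t:intro} with $\gamma=1/20$ requires $\Omega(m)$ classical examples.
There are relational classes with $L$ valid labels per query that have an efficient predictive learner with $O(\log L)$ qubits of memory, while every reusable predictor of accuracy $3/4$ must carry $\Omega(\sqrt L)$ qubits out of the learning phase.
\end{theorem}

Here is the idea of Theorem~\ref{t:intro}.
The examples define an observable $H$, the accuracy of a state on the training set.
With $O(m/\gamma^2)$ examples, $H$ approximates the true accuracy of \emph{all} $m$-qubit states.
We may therefore let the memory change completely, as long as its $H$-value stays high.
We answer each query by a measurement whose action on the memory fixes the operator $e^{\beta H}$.
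Under such actions the $H$-value can drop by $\Delta$ only if the entropy grows by $\beta\Delta$.
The entropy of $m$ qubits is at most $m$, so the total drop is at most $m/\beta$ over the whole infinite sequence.
The main work is to build such a measurement efficiently, for exponentially many labels and with almost no loss of accuracy on a single copy.

\section{Definitions and tools}

We write $\M$ for the $m$-qubit memory, $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_1$ for the trace norm.
Throughout, $H$ is an operator on $\M$ with $0\le H\le I$, extended by the identity to all other registers.
An operator from $\M$ to $\R\otimes\M$ can be written as $A=\sum_j\ket j\otimes A_j$, and we call the $A_j$ its \emph{blocks}.
For such an operator, $[H,A]=(I\otimes H)A-AH$.

The first lemma is the matrix Hoeffding inequality.

\begin{lemma}[\cite{T12}]\label{l:hoeff}
Let $H$ be the average of $N$ independent random operators on $\M$, each lying between $0$ and $I$ and having mean $S$.
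Then $\Pr[\norm{H-S}\ge a]\le2^{m+1}e^{-Na^2/8}$.
In particular, $\E\norm{H-S}=O(\sqrt{m/N})$.
\end{lemma}

The second is the monotonicity of free energy.

\begin{lemma}\label{l:free}
Let $\beta>0$, and let $\Lambda$ be a channel on $\M$ with $\Lambda(e^{\beta H})=e^{\beta H}$.
Then every state $\rho$ satisfies $\tr(H\Lambda(\rho))\ge\tr(H\rho)-m/\beta$.
\end{lemma}

\begin{proof}
Put $\omega=e^{\beta H}/\tr e^{\beta H}$.
The relative entropy of a state $\sigma$ with respect to $\omega$ is
\[\tr(\sigma\ln\sigma)-\beta\tr(H\sigma)+\ln\tr e^{\beta H}.\]
Channels do not increase relative entropy~\cite{L75} and $\Lambda(\omega)=\omega$, so this quantity is no larger for $\Lambda(\rho)$ than for $\rho$.
Its first term always lies in $[-m\ln2,0]$.
\end{proof}

\subsection{Efficient operators}

A unitary circuit $U$ is an \emph{$(\alpha,\delta)$-encoding} of a possibly rectangular operator $A$ if $\norm{A/\alpha-\bra0U\ket0}\le\delta$, where the zeros refer to ancilla qubits.
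We call $\alpha$ the \emph{normalization}.
Let $w$ bound the sizes of the given circuits and the parameters $s,\beta,1/\tau,1/\theta$ that appear below.
We call $A$ \emph{efficient} if, for some $\alpha\le\poly(w)$ and every $\delta$, an $(\alpha,\delta)$-encoding of $A$ can be constructed in time $\poly(w,\log(1/\delta))$.
We always assume that we are given a $(1,0)$-encoding of $H$.

We use the following standard results on block-encodings and singular value transformation.

\begin{fact}[\cite{GSLW19}]\label{f:qsvt}\
\begin{enumerate}
\item[(a)] Encodings can be combined into encodings of adjoints, products and linear combinations.
In a product, normalizations multiply and errors add.
The combination $\sum_ic_iA_i$ has normalization $\sum_i|c_i|\alpha_i$.
A normalization can always be increased.
\item[(b)] The Chebyshev polynomial $T_k(H)$ has a $(1,0)$-encoding that makes $k$ calls to the encoding of $H$.
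\item[(c)] If $A$ is efficient and $I/\poly(w)\le A\le2I$, then $A^{1/2}$ and $A^{-1/2}$ are efficient.
\item[(d)] If $A$ is efficient and $\norm A\le a$ for a known $a\ge1/\poly(w)$, then $A$ is efficient with normalization $2a$.
\item[(e)] If $A$ has an $(\alpha,\delta)$-encoding with $\alpha\ge1$, and $\norm{A^\dagger A-I}\le\delta$, then $\sigma\mapsto A\sigma A^\dagger$ can be implemented within diamond distance $O(\alpha\delta^{1/3})$, using $O(\alpha\log(1/\delta))$ calls to the encoding.
\end{enumerate}
Calls may be inverted or controlled, and the number of other gates is polynomial.
\end{fact}

\subsection{Filters}

Let $\Pi_h$ be the spectral projectors of $H$.
For a function $\varphi$ of a real variable $\nu$, define
\[\varphi\star A=\sum_{h,h'}\varphi(h-h')\,\Pi_hA\Pi_{h'}.\]
This operation acts on each block of $A$ separately.
The function $\varphi(\nu)=\nu$ gives $[H,A]$.
If $\varphi(\nu)=\int e^{i\nu r}d\mu(r)$ is the characteristic function of a probability measure, then
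\begin{equation}\label{e:char}
\varphi\star A=\int e^{iHr}Ae^{-iHr}\,d\mu(r),\qquad\text{and so}\qquad\norm{\varphi\star A}\le\norm A.
\end{equation}

\begin{lemma}\label{l:filter}
Let $s\ge1$, and let $\varphi(\nu)$ be either $e^{-s^2\nu^2/2}$ or $1+\tanh(s\nu/4)$.
Then $\norm{\varphi\star A}\le72s^2\norm A$.
If $\norm A\le\alpha$, an $(\alpha,\delta)$-encoding of $A$ gives a $(72s^2\alpha,\delta+\delta')$-encoding of $\varphi\star A$, with one call to the former and $\poly(w,\log(1/\delta'))$ other gates.
\end{lemma}

\begin{proof}
Both functions are analytic and bounded by $2$ on the strip $|\mathrm{Im}\,\nu|\le1/s$.
The Bernstein ellipse with parameter $b=1+1/(2s)$ lies within distance $1/(2s)$ of the real axis.
So $\varphi(h-h')$ is analytic and bounded by $2$ when $h$ and $h'$ range over that ellipse.
The usual bound on Chebyshev coefficients, applied in each variable, gives
\[\varphi(h-h')=\sum_{k,l\ge0}c_{kl}T_k(h)T_l(h'),\qquad|c_{kl}|\le8b^{-k-l}.\]
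Hence $\varphi\star A=\sum c_{kl}T_k(H)AT_l(H)$, and $\sum|c_{kl}|\le8(2s+1)^2\le72s^2$.

For the encoding, keep the terms with $k,l=O(s\log(s/\delta'))$.
Their coefficients are computed by the trapezoidal rule, which converges geometrically here.
Apply Fact~\ref{f:qsvt}(a,b).
The middle factor $A$ is common to all terms, so one call to it suffices.
\end{proof}

\section{Reusing a hypothesis}\label{s:main}

We prove Theorem~\ref{t:intro} for a more general notion of success.
Let $D$ be a distribution on pairs $(x,y)$, and let a classical circuit assign a \emph{payoff} $u(x,y,z)\in[0,1]$, written in binary, to the answer $z$.
Let $G$ bound the size of this circuit as well.

\begin{theorem}\label{t:main}
Let $L\ge1$ and $0<\gamma<1$, and suppose that $\sum_{z\in Y}u(x,y,z)\le L$ for all $x,y$.
Let $(\rho,C)$ be an $m$-qubit hypothesis of size $G$ whose expected payoff under $D$ is $p$.
Given the two circuits, one copy of $\rho$ and $O(m/\gamma^2)$ examples from $D$, one can run a reusable predictor whose expected payoff on every fresh query is at least $p-\gamma$.
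Its $t$-th answer takes time $\poly(G,L,1/\gamma,\log t)$.
Between queries it stores only $m$ qubits, the examples and the counter $t$.
\end{theorem}

Theorem~\ref{t:intro} is the case where $u$ is the indicator of $z=y$, so that $L=1$.
In Section~\ref{s:slow} we replace the measurement of the hypothesis by one that almost commutes with $H$.
In Section~\ref{s:bal} we correct it so that it fixes $e^{\beta H}$ exactly.
Section~\ref{s:proof} combines the two steps.

\subsection{A measurement that almost commutes with $H$}\label{s:slow}

Let $g$ be the density of the centered Gaussian with standard deviation $s\ge1$.
Put
\[\bar A=\int g(r)e^{iHr}Ae^{-iHr}\,dr=e^{-s^2\nu^2/2}\star A.\]
If $\sigma$ is a state then so is $\bar\sigma$, and since $g$ is even,
\begin{equation}\label{e:bar}
\tr(\bar A\sigma)=\tr(A\bar\sigma),\qquad\tr(H\bar\sigma)=\tr(H\sigma).
\end{equation}

Let $\{E_z\}_{z\in Y}$ be a measurement implemented by a given circuit, and let $0<\tau\le1$.
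The operators $\bar E_z$ are positive and sum to $I$.
Add a new outcome $*$, and define
\[B_z=\bar E_z(\bar E_z+\tau I)^{-1/2},\qquad
B_*=\Big(I-\sum_{z\in Y}B_z^2\Big)^{1/2},\qquad
V=\sum_{z\in Y\cup\{*\}}\ket z\otimes B_z.\]

\begin{lemma}\label{l:slow}
$V$ is an efficient isometry, and all its blocks lie between $0$ and $I$.
Moreover, $B_z^2\ge\bar E_z-\tau I$ for all $z\in Y$, and $\norm{[H,V]}\le4/(s\tau^2)$.
\end{lemma}

\begin{proof}
For $e\in[0,1]$ we have $e-\tau\le e^2/(e+\tau)\le e/(1+\tau)$.
This gives the lower bound on $B_z^2$, and also
\begin{equation}\label{e:gap}
I-\sum_{z\in Y}B_z^2\ge\frac\tau2I.
\end{equation}
So $B_*$ is well defined, and $V$ is an isometry with blocks between $0$ and $I$.

Let $Q=\sum_z\ket z\otimes E_z$ and $P=\sum_z\proj z\otimes E_z$.
Both have $(1,0)$-encodings.
For $Q$, run the circuit coherently, copy its output and run it backwards.
For $P$, run the circuit, flip an ancilla if its output differs from the given $z$, and run it backwards.
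Now
\[V_1:=\sum_{z\in Y}\ket z\otimes B_z=(\bar P+\tau I)^{-1/2}\bar Q,\qquad B_*=(I-V_1^\dagger V_1)^{1/2}.\]
By Lemma~\ref{l:filter}, Fact~\ref{f:qsvt}(a,c) and \eqref{e:gap}, $V$ is efficient.

It remains to bound the commutator.
Integration by parts gives $\norm{[H,\bar A]}\le\norm A\int|g'|\le\norm A/s$.
If $A\ge aI$ with $a>0$, then
\begin{equation}\label{e:roots}
\norm{[H,A^{-1/2}]}\le\frac{\norm{[H,A]}}{2a^{3/2}},\qquad
\norm{[H,A^{1/2}]}\le\frac{\norm{[H,A]}}{2a^{1/2}}.
\end{equation}
To see this, use the representations
\[A^{-1/2}=\frac1\pi\int_0^\infty(A+\lambda)^{-1}\frac{d\lambda}{\sqrt\lambda},\qquad
A^{1/2}=\frac1\pi\int_0^\infty\big(I-\lambda(A+\lambda)^{-1}\big)\frac{d\lambda}{\sqrt\lambda},\]
together with $\norm{[H,(A+\lambda)^{-1}]}\le\norm{[H,A]}/(a+\lambda)^2$.
The product rule and \eqref{e:roots} give
\[\norm{[H,V_1]}\le\frac1{2s\tau^{3/2}}+\frac1{s\tau^{1/2}}\le\frac3{2s\tau^{3/2}},\qquad
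\norm{[H,B_*]}\le\frac{2\norm{[H,V_1]}}{2\sqrt{\tau/2}}\le\frac3{\sqrt2\,s\tau^2}.\]
The sum of the two bounds is at most $4/(s\tau^2)$.
\end{proof}

Each outcome loses probability at most $\tau$.
This is harmless when few outcomes are correct, and it is the only place where the argument distinguishes functions from relations.

\subsection{A measurement that fixes $e^{\beta H}$}\label{s:bal}

Let $\beta\ge1$ and $\Gamma=e^{\beta H}$.
Call an operator $W$ on $\M$ \emph{balanced} if $J=\Gamma^{-1/4}W\Gamma^{1/4}$ is Hermitian.
This is the detailed balance condition used in~\cite{DLL25,GCDK24}.
A balanced operator satisfies
\[W\Gamma W^\dagger=\Gamma^{1/4}J\Gamma^{1/2}J\Gamma^{1/4}=\Gamma^{1/2}W^\dagger W\Gamma^{1/2}.\]
Summing over Kraus operators, we see that \emph{a channel whose Kraus operators are balanced fixes $\Gamma$}.

Put
\[\psi(\nu)=1+\tanh(\beta\nu/4)=\frac{e^{\beta\nu/4}}{\cosh(\beta\nu/4)},\qquad\kappa=72\beta^2.\]
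The function $1/\cosh$ is real and even, and $\psi(\nu)+\psi(-\nu)=2$.
Hence for every Hermitian $B$,
\begin{equation}\label{e:psi}
\psi\star B\ \text{ is balanced},\qquad(\psi\star B)+(\psi\star B)^\dagger=2B.
\end{equation}
Also $\psi\star I=I$.

Applying $\psi$ to an isometry with Hermitian blocks makes the blocks balanced, but the result is no longer an isometry.
We complete it with further balanced operators.
A completion by one operator, given as a power series, appears in~\cite{GCDK24}.
We use a short iteration that converges quadratically, and that leaves almost all the probability on the original outcomes.

\begin{lemma}\label{l:bal}
Let $0<\theta<1$.
Let $V\colon\M\to\R\otimes\M$ be an efficient isometry with Hermitian blocks, and suppose that $\norm{[H,V]}\le\theta/(3\beta\kappa^2)$.
Then there is a channel $\Phi$ from $\M$ to $\R\otimes\M$ such that
\begin{enumerate}
\item[(i)] $\tr_\R\Phi(\Gamma)=\Gamma$;
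\item[(ii)] $\frac12\norm{\Phi(\sigma)-V\sigma V^\dagger}_1\le2\theta$ for every state $\sigma$;
\item[(iii)] for every $\delta>0$, $\Phi$ can be implemented within diamond distance $\delta$ in time $\poly(w,\log(1/\delta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=\psi\star V$.
Its blocks are balanced by \eqref{e:psi}.
We have $K-V=\frac\beta4\,\chi\star[H,V]$, where $\chi(\nu)=\tanh(\beta\nu/4)/(\beta\nu/4)$.
The expansion
\[\frac{\tanh v}v=\sum_{k\ge1}\frac8{(2k-1)^2\pi^2+4v^2}\]
shows that $\chi$ is a convex combination of characteristic functions of Laplace distributions.
By \eqref{e:char},
\[\norm{K-V}\le\xi:=\frac\theta{12\kappa^2},\qquad\text{and therefore}\qquad\norm{I-K^\dagger K}\le3\xi.\]

\emph{The completion.}
Let $\theta_i=2^{-i}\theta$.
Define
\[W_0=\sqrt{1-\theta}\,K,\qquad\Delta_1=\frac{1-\theta}\theta(I-K^\dagger K),\]
and for $i\ge1$,
\[F_i=\psi\star\Delta_i,\qquad W_i=\sqrt{\theta_i}\,(I+F_i),\qquad\Delta_{i+1}=-F_i^\dagger F_i.\]
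Every $\Delta_i$ is Hermitian.
So for $i\ge1$ the operator $W_i$ is balanced and $F_i+F_i^\dagger=2\Delta_i$.
It follows that
\begin{align}
I-W_0^\dagger W_0&=2\theta_1(I+\Delta_1),\label{e:first}\\
2\theta_i(I+\Delta_i)-W_i^\dagger W_i&=\theta_i(I-F_i^\dagger F_i)=2\theta_{i+1}(I+\Delta_{i+1}).\label{e:step}
\end{align}
Put $a_i=2^{-2^{i-1}}/\kappa^2$, so that $a_{i+1}=\kappa^2a_i^2$.
We have $\norm{\Delta_1}\le3\xi/\theta=a_1/2$.
By Lemma~\ref{l:filter} and induction, $\norm{\Delta_i}\le a_i$ and $\norm{F_i}\le\kappa a_i$.
Thus \eqref{e:first} and \eqref{e:step} telescope to $\sum_{i\ge0}W_i^\dagger W_i=I$.
Fix a basis state $\ket0$ of $\R$, and define the channel
\[\Phi(\sigma)=W_0\sigma W_0^\dagger+\proj0\otimes\sum_{i\ge1}W_i\sigma W_i^\dagger.\]

\emph{Property (i).}
The Kraus operators of $\tr_\R\circ\,\Phi$ are the blocks of $W_0$ and the operators $W_1,W_2,\dots$.
They are all balanced.

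\emph{Property (ii).}
We have $\norm{K\sigma K^\dagger-V\sigma V^\dagger}_1\le3\xi$.
By \eqref{e:first}, the second term of $\Phi(\sigma)$ has trace at most $\theta+3\xi$.
Hence $\norm{\Phi(\sigma)-V\sigma V^\dagger}_1\le2\theta+6\xi\le4\theta$.

\emph{Property (iii).}
By Lemma~\ref{l:filter}, $K$ and $\Delta_1$ are efficient.
By Fact~\ref{f:qsvt}(d), $\Delta_1$ is efficient with normalization $a_1$.
An $(a_i,\eta)$-encoding of $\Delta_i$ gives a $(\kappa a_i,\eta+\delta')$-encoding of $F_i$ with one call.
It therefore gives an $(a_{i+1},2\eta+2\delta')$-encoding of $\Delta_{i+1}$ with two calls.
So the first $r$ of these operators have encodings of size $2^r\poly(w,\log(1/\delta'))$ and error $O(2^r\delta')$.

Replace the operators $W_r,W_{r+1},\dots$ by the single operator $\sqrt{2\theta_r}\,I$.
Since $\sum_{i\ge r}\theta_i=2\theta_r$, this changes $\Phi$ by at most $3\kappa a_r$ in diamond norm.
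Stack the remaining $r+1$ operators, with $\ket0_\R$ attached to all but $W_0$, into one operator $A$ with an extra index register.
By \eqref{e:first} and \eqref{e:step}, $A^\dagger A=I-2\theta_r\Delta_r$.
Since $\sum_i\sqrt{\theta_i}=O(1)$, the operator $A$ has an encoding with normalization $\poly(w)$.
Apply Fact~\ref{f:qsvt}(e) and discard the index register.
The numbers $a_r$ decrease doubly exponentially, so total error $\delta$ is reached with both $2^r$ and $\log(1/\delta')$ of order $\log(w/\delta)$.
\end{proof}

The two errors in the lemma play different roles.
The error $\theta$ is expensive to reduce, but it affects only the current answer.
The error $\delta$ accumulates from query to query, but it is cheap to reduce.

\subsection{The predictor}\label{s:proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Set
\begin{equation}\label{e:par}
\theta=\frac\gamma7,\qquad\tau=\frac\theta L,\qquad\beta=\frac m\theta,\qquad s=\frac{12\beta\kappa^2}{\theta\tau^2}.
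\end{equation}
Let $S_{x,y}=\sum_zu(x,y,z)E_{x,z}$ and $S=\E_{(x,y)\sim D}S_{x,y}$.
Then $0\le S_{x,y}\le I$ and $p=\tr(S\rho)$.
Let $H$ be the average of $S_{x,y}$ over $N$ examples.
By Lemma~\ref{l:hoeff}, we can take $N=O(m/\theta^2)$ to be a power of two such that $\E\norm{H-S}\le\theta$.

The operator $H$ is the acceptance operator of a circuit: choose a stored example at random, run $C$ on it, and accept with probability equal to the payoff.
Running this circuit coherently, flagging rejection and running it backwards gives a $(1,0)$-encoding of $H$.

For a query $x$, let $V_x$ be the isometry of Lemma~\ref{l:slow} for the measurement $\{E_{x,z}\}_z$, and let $B_{x,z}$ be its blocks.
By the choice of $s$, it satisfies the assumption of Lemma~\ref{l:bal}.
Let $\Phi_x$ be the resulting channel.
To answer its $t$-th query $x$, the predictor applies $\Phi_x$ to $\M$ within diamond distance $\theta/(2t^2)$, measures $\R$ and outputs the result.
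If the result is not in $Y$, it outputs a fixed label instead.
The bounds on time and storage follow from Lemma~\ref{l:bal}(iii).

The implementation errors sum to less than $\theta$ over all $t$.
So we may analyze the exact channels, at a cost of $\theta$ in the payoff.
Fix the examples and the queries $x_1,\dots,x_{t-1}$.
Let $\sigma$ be the state of $\M$ after these queries, averaged over their answers.
It is obtained from $\rho$ by a composition of the channels $\tr_\R\circ\,\Phi_{x_j}$.
This composition fixes $\Gamma$, so Lemma~\ref{l:free} gives $\tr(H\sigma)\ge\tr(H\rho)-\theta$.
By \eqref{e:bar},
\begin{equation}\label{e:keep}
\tr(S\bar\sigma)\ge\tr(H\sigma)-\norm{H-S}\ge p-\theta-2\norm{H-S}.
\end{equation}

The state $\sigma$ does not depend on the fresh pair $(x,y)$.
By Lemma~\ref{l:bal}(ii) and Lemma~\ref{l:slow}, the expected payoff of the $t$-th answer is at least
\begin{align*}
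\E_{x,y}\sum_{z\in Y}u(x,y,z)\tr(B_{x,z}^2\sigma)-2\theta
&\ge\E_{x,y}\sum_{z\in Y}u(x,y,z)\big(\tr(E_{x,z}\bar\sigma)-\tau\big)-2\theta\\
&\ge\tr(S\bar\sigma)-3\theta.
\end{align*}
Substitute \eqref{e:keep}, average over the examples, and subtract the implementation error.
The result is at least $p-7\theta=p-\gamma$.
\end{proof}

\begin{remark}\label{r:adapt}
If time polynomial in $t$ is acceptable, Lemma~\ref{l:bal} can be skipped.
Use $V_x$ itself, with $s=8t^2/(\theta\tau^2)$ at the $t$-th query.
Since $V_x^\dagger HV_x-H=V_x^\dagger[H,V_x]$, this query changes the $H$-value of \emph{every} state by at most $\theta/(2t^2)$.
The proof then goes through even when queries depend on earlier answers.
This is the same kind of trade-off as in~\cite{CMSZ21,BBK22}.
\end{remark}

\section{Consequences for learning}\label{s:learn}

This section proves Theorem~\ref{t:cons}.

\subsection{Functional concepts}

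\begin{corollary}\label{c:func}
Consider any learning model in which the learner can obtain random classical examples from the testing distribution.
Suppose that a functional class has an efficient predictive learner that labels a random query correctly with probability at least $p$.
Then for every $\gamma\ge1/\poly(n)$ it has an efficient quasi-predictive learner of accuracy $p-\gamma$.
The new learner runs the original learning phase once.
\end{corollary}

\begin{proof}
Let $\rho$ be the entire memory of the learner after the learning phase, classical and quantum, and let $C$ be its testing procedure.
Draw new examples and apply Theorem~\ref{t:intro}.
\end{proof}

Measuring a quantum example gives a classical one, so the corollary covers learning from quantum examples, with or without membership queries.
Gavinsky~\cite{G08} asked for predictive, ``or even quasi-predictive'', learners of functional classes that have no efficient classical hypotheses.
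For random testing queries, and up to the loss $\gamma$, the two requests are the same.

\subsection{Learning an arbitrary state}

\begin{corollary}\label{c:state}
Let $\rho$ be any $m$-qubit state, and let $D$ be any distribution on two-outcome measurements $\{E,I-E\}$ described by circuits of size at most $G$.
From $O(m/\gamma^6)$ copies of $\rho$ and $O(m/\gamma^4)$ samples from $D$, one can run a reusable predictor whose answer $z$ to every fresh query $E\sim D$ satisfies $\E|z-\tr(E\rho)|\le\gamma$.
Training takes time $\poly(G,1/\gamma)$, and the $t$-th answer takes time $\poly(G,1/\gamma,\log t)$.
\end{corollary}

\begin{proof}
Let $k=\lceil9/\gamma^2\rceil$.
The hypothesis is $\rho^{\otimes k}$ with the circuit that applies the queried measurement to every copy and outputs the fraction $z$ of acceptances.
Label a measurement by the result $y$ of the same procedure on $k$ new copies.
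Both $y$ and $z$ are within $1/(2\sqrt k)\le\gamma/6$ of $\tr(E\rho)$ in expectation.

Use the payoff $1-|y-z|$, for which $L=k+1$ and $p\ge1-\gamma/3$.
Theorem~\ref{t:main} with loss $\gamma/2$ gives answers within $5\gamma/6$ of $y$ in expectation, and hence within $\gamma$ of $\tr(E\rho)$.
It needs $O(km/\gamma^2)$ examples, and each of them costs $k$ copies.
\end{proof}

This is an efficient counterpart of the learning theorem of~\cite{A07}.
Unlike the learner there, ours receives copies of the state and keeps a quantum hypothesis.

\subsection{Relational concepts with few valid labels}

An example of a relation shows only one valid label, so it does not let us check a different answer.
Instead we reproduce the output distribution of the hypothesis, apart from its unlikely labels.
For a distribution $q$ on $Y$ and $0<\lambda<1$, let $q^\lambda$ give mass $\max\{q(z)-\lambda,0\}$ to each $z\in Y$, and the remaining mass to a new symbol $\bot$.

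\begin{theorem}\label{t:dist}
Let $(\rho,C)$ be an $m$-qubit hypothesis of size $G$, let $q_x(z)=\tr(E_{x,z}\rho)$, and let $D$ be a distribution on $X$.
From $\poly(m,1/\lambda,1/\gamma)$ copies of $\rho$ and as many unlabeled samples from $D$, one can run a reusable predictor with the following property.
On every fresh query $x\sim D$, the total variation distance between the distribution of its answer and $q_x^\lambda$ is at most $\gamma$ on average over $x$.
Training and the $t$-th answer take time $\poly(G,1/\lambda,1/\gamma,\log t)$.
\end{theorem}

\begin{proof}
We turn the hypothesis into an approximate function by rounding with shared randomness, a standard device in reproducible learning~\cite{ILPS22}.
Let $R$ be the least power of two with $R\ge20/(\lambda\gamma)$, and let $r$ be uniform in $\{0,1/R,\dots,1-1/R\}$.
Order $Y$ lexicographically.
Let $\pick(q,r)$ be the first $z$ with $\sum_{z'\le z}q^\lambda(z')>r$, or $\bot$ if there is none.
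At most $1/\lambda$ labels have positive mass under $q^\lambda$.
So the distribution of $\pick(q,r)$ is within total variation distance $1/(\lambda R)\le\gamma/5$ of $q^\lambda$.

Suppose that $\norm{q-q'}_\infty\le\eta$.
At most $2/\lambda$ labels contribute to the two sequences of partial sums, and corresponding sums differ by at most $2\eta/\lambda$.
The picks differ only if $r$ lies between two corresponding sums.
Therefore
\[\Pr_r[\pick(q,r)\ne\pick(q',r)]\le\frac2\lambda\Big(\frac{2\eta}\lambda+\frac1R\Big).\]
The empirical distribution $\hat q$ of $k$ samples from $q_x$ satisfies $\E\norm{\hat q-q_x}_\infty\le\E\norm{\hat q-q_x}_2\le1/\sqrt k$.
Taking $k=\lceil1600/(\lambda^4\gamma^2)\rceil$ gives
\begin{equation}\label{e:pick}
\Pr[\pick(\hat q,r)\ne\pick(q_x,r)]\le\gamma/5.
\end{equation}

Consider the hypothesis with state $\rho^{\otimes k}$ that answers the query $(x,r)$ with $\pick(\hat q,r)$.
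Label $(x,r)$ by the output $y$ of the same procedure on $k$ new copies.
By \eqref{e:pick}, the hypothesis has accuracy at least $1-2\gamma/5$.
Theorem~\ref{t:intro} gives a reusable predictor of accuracy $1-3\gamma/5$.
We run it, attaching a new independent $r$ to every query.
By \eqref{e:pick} again, its answer to a fresh query equals $\pick(q_x,r)$ with probability at least $1-4\gamma/5$.
The theorem follows.
\end{proof}

\begin{corollary}\label{c:rel}
Suppose that a relational class has at most $L$ valid labels per query, and has an efficient predictive learner that succeeds on a random query with probability at least $p$.
Given samples from the testing distribution, it has a quasi-predictive learner of accuracy $p-\gamma$ whose learning phase and $t$-th answer take time $\poly(n,L,1/\gamma,\log t)$.
\end{corollary}

\begin{proof}
Repeat the learning phase to obtain independent copies of the learner's memory.
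Apply Theorem~\ref{t:dist} with $\lambda=\gamma/(2L)$ and distance $\gamma/2$.
Passing from $q_x$ to $q_x^\lambda$ removes mass at most $L\lambda$ from the valid labels.
\end{proof}

\subsection{A learner can serve as a teacher}

For $f\colon\{0,1\}^n\to Y$, let $\ket{\phi_f}=2^{-n/2}\sum_x\ket{x,f(x)}$ be its uniform quantum example.

\begin{theorem}\label{t:teach}
Let $(\rho,C)$ be an $m$-qubit hypothesis of size $G$ with accuracy $p$ for $f$ under the uniform distribution.
From one copy of $\rho$ and $O(m/\gamma^2)$ classical examples, one can emit an unlimited sequence of registers whose reduced states $\omega_t$ satisfy $\bra{\phi_f}\omega_t\ket{\phi_f}\ge p^2-\gamma$.
The $t$-th register takes time $\poly(G,1/\gamma,\log t)$.
\end{theorem}

\begin{proof}
Use $H$, $S$ and the parameters \eqref{e:par} from the proof of Theorem~\ref{t:main}, with $L=1$ and with $\theta=\gamma/11$ in place of $\gamma/7$.
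Apply Lemma~\ref{l:slow} to the operator $I\otimes H$ and the measurement with effects $\sum_x\proj x\otimes E_{x,z}$.
This shows that the controlled isometry $\sum_x\proj x\otimes V_x$ is efficient.
Feed it the uniform superposition, and regard $x$ as part of the output:
\[V=2^{-n/2}\sum_{x,z}\ket{x,z}\otimes B_{x,z}.\]
This is an efficient isometry with Hermitian blocks, and $\norm{[H,V]}\le\max_x\norm{[H,V_x]}$.
Apply the channel of Lemma~\ref{l:bal} repeatedly, with the same precisions as before, and emit $\R$ without measuring it.

Consider the exact channels.
The memory $\sigma$ before any step satisfies \eqref{e:keep}.
Put $B=(\bra{\phi_f}\otimes I)V=\E_xB_{x,f(x)}$.
Since $B_{x,z}\ge B_{x,z}^2\ge\bar E_{x,z}-\tau I$, we have
\[\tr(B\sigma)\ge\tr(S\bar\sigma)-\theta\ge p-d,\qquad\text{where }d=2\theta+2\norm{H-S}.\]
Under $V$ the output would have squared fidelity $\tr(B^2\sigma)\ge\tr(B\sigma)^2\ge p^2-2d$ with $\ket{\phi_f}$.
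Now $\E d\le4\theta$.
Lemma~\ref{l:bal}(ii) costs another $2\theta$, and the implementation costs $\theta$.
\end{proof}

The emitted registers may be correlated.
By the union bound, any $k$ of them have squared fidelity at least $1-k(1-p^2+\gamma)$ with $\ket{\phi_f}^{\otimes k}$.
So one learner of error much smaller than $1/k$ can supply any number of new learners with $k$ examples each.

\section{Optimality of our transformation}\label{s:opt}

This section proves Theorem~\ref{t:neg}.
Computation is unrestricted here, and queries are uniform on $X$.
Both bounds start by extracting a complete table of answers from the predictor, as in~\cite{G08}.

\begin{lemma}\label{l:table}
For every $\eta>0$, the testing phase of a reusable predictor of accuracy $a$ can be used to produce a table $h\colon X\to Y$ whose expected fraction of valid entries is at least $a-\eta$.
\end{lemma}

\begin{proof}
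Ask $T$ independent uniform queries.
Let $T_x$ be the number of occurrences of $x$, and let $v_x$ be the fraction of them that get a valid answer, with $v_x=0$ if $T_x=0$.
Let $h(x)$ be the answer at a random occurrence of $x$.
The expected fraction of valid entries is at least $\E\sum_xv_x/|X|$, whereas $\E\sum_xv_xT_x/T\ge a$.
These differ by at most $\E\sum_x\big|T_x/T-1/|X|\big|$, which tends to $0$ as $T$ grows.
\end{proof}

\subsection{Classical examples are needed}

\begin{lemma}\label{l:ex}
There is a family of Boolean functions with $m$-qubit hypotheses of accuracy greater than $0.85$, all using the same efficient circuit, for which the following holds.
A reusable predictor that achieves accuracy $0.8$ on every function, from one copy of its hypothesis and $N$ classical examples, must have $N\ge m/5$.
\end{lemma}

\begin{proof}
Take all functions $f\colon\{1,\dots,m\}\times\{1,2\}\to\{\pm1\}$.
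Let $P_1,P_2$ be two distinct non-identity Pauli matrices.
We use the two-bit random access code~\cite{ANTV02} on each qubit:
\[\rho_f=\bigotimes_{i=1}^m\frac12\Big(I+\frac{f(i,1)P_1+f(i,2)P_2}{\sqrt2}\Big).\]
Measuring $P_j$ on qubit $i$ gives $f(i,j)$ with probability $\frac12+\frac1{2\sqrt2}>0.85$.

Choose $f$ uniformly, produce the table $h$ of Lemma~\ref{l:table}, and condition on the positions of the examples.
At least $m-N$ indices $i$ occur in no example.
For such an $i$, all the training data outside qubit $i$ is independent of $f(i,1)$ and $f(i,2)$.
So $b=(h(i,1),h(i,2))$ is the outcome of some measurement $\{M_b\}$ of that qubit, and
\[\E[f(i,1)b_1+f(i,2)b_2]=\frac1{2\sqrt2}\sum_b\tr\big(M_b(b_1P_1+b_2P_2)\big)\le\frac12\sum_b\tr M_b=1.\]
Hence the expected fraction of valid entries at such an $i$ is at most $3/4$.
It follows that $0.8-\eta\le3/4+N/(4m)$ for every $\eta>0$.
\end{proof}

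\subsection{The number of valid labels matters}

Let $L$ be an odd prime.
The class of~\cite{G08} has one concept for each $c\in\{0,1\}^L$.
Its queries are $j\in\{1,\dots,L-1\}$, and the valid labels for $j$ are the $L$ pairs $(i,c_i\oplus c_{i+j})$ with $i\in\mathbb Z_L$.
We use two facts proved there.
First, for any constant error, the class has an efficient predictive learner that uses $O(1)$ quantum examples of $O(\log L)$ qubits each.
Second, for large $L$, a set of tables that contains, for each concept, a table valid on at least $2/3$ of the queries has size at least $2^{\sqrt L/250}$.
The next lemma is the version for random queries of the quasi-predictive lower bound in~\cite{G08}.

\begin{lemma}\label{l:rel}
A reusable predictor of accuracy $3/4$ for this class must hold $\Omega(\sqrt L)$ qubits at the end of the learning phase, counting classical bits as qubits.
\end{lemma}

\begin{proof}
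Suppose that it holds $k$ qubits.
By Lemma~\ref{l:table} with $\eta=1/60$ and Markov's inequality, we obtain a table valid on $2/3$ of the queries with probability at least $1/5$.
Run the same procedure on the maximally mixed state.
Every $k$-qubit state is at most $2^k$ times this state.
So we get a single distribution on tables that succeeds for each concept with probability at least $2^{-k}/5$.

Draw $5L2^k$ tables from this distribution.
A given concept is missed with probability at most $e^{-L}$, so some such set of tables serves all $2^L$ concepts.
Hence $5L2^k\ge2^{\sqrt L/250}$.
\end{proof}

Together with Corollary~\ref{c:rel}, this shows that the worst-case cost of passing from predictive to quasi-predictive learning on random queries is $L^{\Theta(1)}$, up to factors polynomial in $n$ and $1/\gamma$.

\section{Open problems}

Our predictor tolerates arbitrary queries fixed in advance.
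For queries that depend on its earlier answers, we only have the bound of Remark~\ref{r:adapt}, which is polynomial in $t$.
An adversary who sees the answers can use them to remove entropy from the memory, and Lemma~\ref{l:free} then no longer applies.
Can time $\poly(\log t)$ be achieved against such an adversary?

The polynomials in our running times are large, and we have not tried to reduce them.
What is the least possible overhead per query?
What is the right exponent of $L$ in Corollary~\ref{c:rel}?

Finally, our learners keep a quantum state forever, and we do not show that they can be made standard.
It remains open whether a standard cryptographic assumption, with no oracle, gives a Boolean class that is efficiently learnable from uniform quantum examples to every inverse-polynomial error in the quasi-predictive mode, but not by any efficient learner that outputs a classical description of a quantum circuit.

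\end{document}
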